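\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathsf T}
\newcommand{\normal}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\mathrm d}
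\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}[2]{\mathsf{KL}\bigl(#1\,\Vert\,#2\bigr)}

\title{Error accumulation in reverse diffusion:\\ a short proof via Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler that runs for time $T$ with a score of $L^2$ error $\eps$
incurs error $O(\eps\sqrt T)$ under the usual path-space analysis. Giapitzakis,
Moitra, Risteski and Rohatgi recently proved that, apart from initialization, the
error in a $[0,1]$-valued statistic $f$ is at most
$2\eps\sqrt{1+\log C_f}+\eps^2T$, where $C_f$ is a Poincar\'e constant adapted
to $f$.

We give a short proof of their theorem, with the same constants. It rests on two
elementary lemmas. The first compares two arbitrary Markov chains, using only
$\log x\le x-1$ and Cauchy--Schwarz. The second bounds a conditional variance by
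differentiating a Gaussian density once. Beyond the setup of the sampler,
stochastic calculus enters only through the KL bound that the path-space analysis
already uses.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model builds a sample through a long sequence of denoising steps.
Every step is learned from data, so every step is slightly wrong. Some of these
mistakes are forgotten by the end of the process, while others survive in the
output. This note gives an elementary way to account for the difference.

\subsection{Background and main question}

Let $p$ be the data distribution, let $T$ be the time horizon, and suppose that
the learned score has mean squared error at most $\eps^2$ at each noise level.
Let $\wh p_T$ be the output law of the continuous-time sampler and $\eta_T$ its
initialization error. The standard analysis \cite{CCL23} bounds the KL divergence
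between the true and learned \emph{trajectories} by $\eps^2T$, and deduces that
\[
 \TV(\wh p_T,p)\le \eta_T+\eps\sqrt{T/2}.
\]

Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR26} showed that the term
linear in $\eps$ need not grow with $T$. To each statistic $f$ they attach an
\emph{$f$-conditioned Poincar\'e constant} $C_P(p;f)$. It never exceeds the
Poincar\'e constant of $p$, and it can be small even when $p$ is multimodal.
Their main theorem is the following.

\begin{theorem}[{\cite[Theorems 1.2 and B.1]{GMRR26}}; see Theorem~\ref{thm:main}]
\label{thm:intro}
For a statistic $f:\RR^d\to[0,1]$ of positive variance, and
$C_f:=\max(C_P(p;f),1)$,
\[
 |\EE_{\wh p_T}f-\EE_pf|\le \eta_T+2\eps\sqrt{1+\log C_f}+\eps^2T .
\]
\end{theorem}

Their proof works in continuous time. It follows the gradient of a solution to
the backward Kolmogorov equation, and controls this gradient by propagating a
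transport field and solving a nonlinear differential inequality. The statement
mentions none of these evolving objects, which suggests a question.

\medskip
\noindent\textbf{Question.} Does Theorem~\ref{thm:intro} follow by elementary
means from the standard KL bound?

\subsection{Our contributions}

We show that it does. The main step has nothing to do with diffusions.

\begin{lemma}[Informal; see Lemma~\ref{lem:chains}]\label{lem:intro}
Let $X_n\to\dots\to X_0$ be a Markov chain and let $f$ take values in $[0,1]$.
Perturb the step that produces $X_j$ by $\kappa_j$ in KL divergence, on average
under the original chain. Then $\EE f(X_0)$ changes by at most
\[
 \sum_{j<n}\bigl(2\sigma_j\sqrt{\kappa_j}+\kappa_j\bigr),
 \qquad\text{where }\ \sigma_j^2:=\Var\bigl(\EE[f(X_0)\mid X_j]\bigr).
\]
\end{lemma}

\paragraph{High-level intuition for the proof.}
To first order, a mistake matters only to the extent that the state it produces
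predicts the final statistic. For the noising process $(Z_t)$, a direct
computation (Lemma~\ref{lem:variance}) gives
\begin{equation}\label{eq:intro-variance}
 \Var\bigl(\EE[f(Z_0)\mid Z_t]\bigr)\le\frac{C_P(p;f)\Var_p(f)}{e^{2t}-1}.
\end{equation}
So the predictive power of $Z_t$ falls geometrically after time $\frac12\log C_f$.
Observing the sampler at finitely many times and summing a geometric series proves
Theorem~\ref{thm:intro}.

\paragraph{By-products.}
The proof needs no smoothness of $f$, so the total variation corollary of
\cite{GMRR26} follows by taking indicators (Corollary~\ref{cor:poincare}). It also
applies to general Markov chains and to discrete-time samplers
(Remarks~\ref{rem:gap} and~\ref{rem:discrete}). We do not revisit the separate
information-theoretic results of \cite{GMRR26}.

\subsection{Related work}\label{sec:related}

\paragraph{Theory of diffusion models.}
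The closest work is \cite{GMRR26}, which contains the only earlier proof of
Theorem~\ref{thm:intro} that we know. We invoke none of its lemmas, but we keep
several of its ideas: linearizing the likelihood ratio through its logarithm
(Lemma G.3 there), moving a test function back to time zero (Lemma B.3), aiming
for decay of the conditional variance (Lemma B.4), and cutting time into one long
interval followed by unit intervals (Lemma B.5). Our contribution is
Lemma~\ref{lem:intro}, which ties the error directly to conditional variances,
and the observation that \eqref{eq:intro-variance} then suffices and can be proved
at a single time $t$.

\paragraph{Sensitivity of Markov chains.}
Classical perturbation bounds assume that the two kernels are close uniformly over
states \cite{Mit05} or in operator norm \cite{NR17}. The problem of finding a
Markov chain analogue of Theorem~\ref{thm:intro} is posed in
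\cite[Section 1.3]{GMRR26}, and Lemma~\ref{lem:intro} is one such analogue.
Pairing a variance with the square root of a likelihood ratio is the familiar
Hellinger change of measure; see \cite[Section 3]{FBM24} for its use in
horizon-free bounds for imitation learning. Our inequality \eqref{eq:hellinger}
is the textbook comparison of Hellinger distance with KL divergence
\cite[Lemma 2.4]{Tsy09}.

\paragraph{Gaussian smoothing.}
The gradient estimate behind \eqref{eq:intro-variance} is a form of the classical
reverse Poincar\'e inequality \cite[Section 4.7]{BGL14}. It is known to yield
bounds on Hellinger distance after smoothing in terms of Wasserstein distance
before smoothing \cite{LS19,BE20}, and \eqref{eq:intro-variance} is an
infinitesimal version of that principle. Under a global Poincar\'e inequality,
decay of the conditional variance was proved by Klartag and Ordentlich
\cite[Theorem 1.1]{KO24}. We prove the estimate that we need from scratch.

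\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:overview} explains the
argument and compares it with the original, and Section~\ref{sec:conclusion}
concludes. Complete proofs are in Appendix~\ref{app:chains}, on Markov chains, and
Appendix~\ref{app:diffusion}, on the diffusion sampler.

\section{Preliminaries}\label{sec:prelim}

All functions are measurable, $\norm{\cdot}$ is the Euclidean norm, and $\log$ has
base $e$. We normalize total variation as
$\TV(\mu,\nu)=\sup_{0\le f\le1}|\EE_\mu f-\EE_\nu f|$.

\subsection{Setting: the true and learned reverse diffusions}

The setting is that of \cite{GMRR26}. Fix $T>0$ and a distribution $p$ on $\RR^d$
with a positive $C^1$ density. The Ornstein--Uhlenbeck process solves
$\dd Z_t=-Z_t\,\dd t+\sqrt2\,\dd W_t$ with $Z_0\sim p$. Given $Z_0=x$, the variable
$Z_t$ is distributed as $e^{-t}x+\sqrt{1-e^{-2t}}\,G$, where
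$G\sim\normal(0,I_d)$. Let $p_t$ be the law of $Z_t$.

Given a learned score $\wh s$, the sampler solves
\begin{equation}\label{eq:sampler}
 \dd Y_u=\bigl(Y_u+2\wh s_{T-u}(Y_u)\bigr)\dd u+\sqrt2\,\dd B_u,
 \qquad Y_0\sim\nu_0,\quad 0\le u\le T.
\end{equation}
We write $\wh p_T$ for the law of $Y_T$, and $\eta_T:=\TV(\nu_0,p_T)$. The true
reverse process $(Z_{T-u})_u$ solves the same equation, with $\nabla\log p_t$ in
place of $\wh s_t$ and $p_T$ in place of $\nu_0$. As in \cite{GMRR26}, both scores
are taken to be continuous in $(x,t)$ and Lipschitz in $x$ uniformly in $t$. In
particular, both reverse processes are Markov.

\begin{assumption}\label{ass:score}
For every $t\in(0,T)$, we have
$\EE_{p_t}\norm{\wh s_t-\nabla\log p_t}^2\le\eps^2$.
\end{assumption}

We quote one standard consequence of Girsanov's theorem. It is the inequality
underlying the path-space analysis of \cite{CCL23}.

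\begin{fact}[KL bound; see e.g.\ {\cite[Lemma 4.4 and Remark 4.5]{Lac23}}]
\label{fact:kl}
Let $b,\wh b:\RR^d\times[0,\tau]\to\RR^d$ be continuous, and Lipschitz in space
uniformly in time. Let $P$ be the path law of
$\dd X_u=b(X_u,u)\,\dd u+\sqrt2\,\dd B_u$ from a fixed starting point, and let
$\wh P$ be the path law with drift $\wh b$ from the same point. Then
\[
 \KL{P}{\wh P}\le\frac14\,\EE_P\int_0^\tau\norm{b(X_u,u)-\wh b(X_u,u)}^2\,\dd u .
\]
\end{fact}

For $0\le s<t\le T$, let $K_{t\to s}$ and $\wh K_{t\to s}$ be the transition
kernels of the true and learned reverse processes from noise level $t$ to noise
level $s$. The two drifts differ by twice the score error. Apply
Fact~\ref{fact:kl} from a starting point $y$, pass from paths to endpoints by data
processing, and average over $y\sim p_t$. By Assumption~\ref{ass:score},
\begin{equation}\label{eq:block-kl}
 \EE_{y\sim p_t}\KL{K_{t\to s}(y,\cdot)}{\wh K_{t\to s}(y,\cdot)}\le\eps^2(t-s).
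\end{equation}

\begin{remark}[Initialization]
If $\nu_0=\normal(0,I_d)$, then
$\eta_T\le e^{-T}\sqrt{\KL{p}{\normal(0,I_d)}}$ by Pinsker's inequality and the
decay of relative entropy along the Ornstein--Uhlenbeck process \cite{BGL14,CCL23}.
Substituting this into Theorem~\ref{thm:intro} gives the form stated in the
introduction of \cite{GMRR26}.
\end{remark}

\subsection{Test statistics and functional inequalities}

The Poincar\'e constant $C_P(\mu)$ is the least $C$ such that
$\Var_\mu(h)\le C\,\EE_\mu\norm{\nabla h}^2$ whenever $h$ and $\nabla h$ are
square-integrable. Its analogue for a single statistic is defined as follows.

\begin{definition}[\cite{GMRR26}]\label{def:cp}
Let $f:\RR^d\to[0,1]$ have $\Var_p(f)>0$, and put $g:=f-\EE_pf$. Define
\[
 \TT_p(g):=\inf\bigl\{\EE_p\norm V^2:\ V\in L^2(p;\RR^d),\
 gp=-\nabla\cdot(pV)\bigr\},
 \qquad C_P(p;f):=\frac{\TT_p(g)}{\Var_p(f)} .
\]
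\end{definition}

The divergence may be read classically or in the sense of distributions; our proof
works for either reading. We use the definition only through one consequence. If
$C_P(p;f)\le C<\infty$, then
\begin{equation}\label{eq:dual}
 \bigl(\EE_p[gh]\bigr)^2\le C\,\Var_p(f)\,\EE_p\norm{\nabla h}^2
 \qquad\text{for all smooth $h$ with $h$ and $\nabla h$ bounded.}
\end{equation}
To see this, take an admissible $V$ and a smooth compactly supported $\chi$ equal
to $1$ near the origin. Test the equation $gp=-\nabla\cdot(pV)$ against
$h(x)\chi(x/R)$ and let $R\to\infty$. Since $\norm V\in L^1(p)$, dominated
convergence gives $\EE_p[gh]=\EE_p\langle V,\nabla h\rangle$. Now apply
Cauchy--Schwarz and take the infimum over $V$.

\section{Technical overview}\label{sec:overview}

\paragraph{Comparing two chains (Appendix~\ref{app:chains}).}
The usual way to compare two chains is to exchange one kernel at a time. Each
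resulting term then involves the learned chain, either before or after the
exchanged step, whereas our hypotheses describe only the true chain. We instead
write the likelihood ratio as a product of one-step ratios $R_j$, and use
$\log x\le x-1$ twice:
\[
 \prod_jR_j\ge1+\sum_j\log R_j,
 \qquad\qquad \log R_j\le2\bigl(\sqrt{R_j}-1\bigr).
\]
The first inequality separates the steps and leaves only expectations under the
true chain. The second replaces $\log R_j$, whose variance is not controlled by KL
divergence, with a variable whose variance is. The Markov property and
Cauchy--Schwarz then give Lemma~\ref{lem:intro}.

\paragraph{Applying this to the sampler (Appendix~\ref{app:diffusion}).}
The variance in \eqref{eq:intro-variance} equals $\EE_p[gh]$, where $h$ is obtained
from $g$ by conditioning on $Z_t$ and then on $Z_0$. The second conditioning is a
Gaussian average, so $\nabla h$ is small, and \eqref{eq:dual} gives
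\eqref{eq:intro-variance}. We then regard the interval $[0,1+\frac12\log C_f]$ as
one step of a chain, and each later unit interval as another step. The long step
contributes $\eps\sqrt{1+\frac12\log C_f}$ to first order, and all the others
together contribute $\eps$. The terms $\kappa_j$ add up to at most $\eps^2T$.

\paragraph{Comparison with the original proof.}
The table lists what has been removed. Lemma numbers refer to \cite{GMRR26}.

\begin{center}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}
                >{\raggedright\arraybackslash}p{0.44\textwidth}
                >{\raggedright\arraybackslash}p{0.26\textwidth}}
\toprule
Task & Original proof & This proof\\
\midrule
Change of measure &
Pathwise Girsanov density, obtained by localization (Lemma G.12) &
The standard KL bound\\[4pt]
Effect of an error on $f$ &
Backward Kolmogorov equation, It\^o's formula and It\^o's isometry
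(Lemmas A.1, G.9--G.11) &
Markov property and Cauchy--Schwarz\\[4pt]
Decay of variance &
Dissipation identity, propagation of vector fields, square-root Poincar\'e
inequality and comparison with a nonlinear ODE (Lemmas A.2, B.2--B.4) &
One derivative of a Gaussian density and Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The function $y\mapsto\EE[f(Z_0)\mid Z_t=y]$ is never differentiated, in space or
in time, so no regularity theory for it is needed.

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:intro} needs no more information about the learned score than the
path-space analysis does. The gain comes from using the KL bound one interval at a
time, and weighting each interval by how well its endpoint predicts $f$. Since
Lemma~\ref{lem:chains} holds on general state spaces, a natural next step is to
look for analogues of \eqref{eq:intro-variance} for other noising processes, such
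as masking.

\appendix

\section{Stability of generic Markov chains}\label{app:chains}

\paragraph{Setting for this section.}
Let $X_n\to\dots\to X_0$ and $\wh X_n\to\dots\to\wh X_0$ be Markov chains on a
standard Borel space, where $X_n$ and $\wh X_n$ have the same law. The indices
decrease, to match noise levels. For $0\le j<n$, let $K_j$ and $\wh K_j$ be the
kernels that lead from index $j+1$ to index $j$, and put
\[
 \kappa_j:=\EE\,\KL{K_j(X_{j+1},\cdot)}{\wh K_j(X_{j+1},\cdot)} .
\]

\begin{lemma}\label{lem:chains}
Suppose that every $\kappa_j$ is finite. Let $f$ take values in $[0,1]$, and let
$\sigma_j$ be the standard deviation of $\EE[f(X_0)\mid X_j]$. Then
\[
 |\EE f(\wh X_0)-\EE f(X_0)|
 \le\sum_{j=0}^{n-1}\bigl(2\sigma_j\sqrt{\kappa_j}+\kappa_j\bigr).
\]
\end{lemma}

\begin{proof}
Let $r_j(x,\cdot)$ be a jointly measurable density, with respect to
$K_j(x,\cdot)$, of the absolutely continuous part of $\wh K_j(x,\cdot)$. Thus
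$\wh K_j(x,\dd y)\ge r_j(x,y)K_j(x,\dd y)$. The likelihood ratio
$R_j:=r_j(X_{j+1},X_j)$ satisfies $\EE R_j\le1$ and $\EE\log R_j=-\kappa_j$.

Put $U_j:=\sqrt{R_j}-1$. Since $U_j^2=R_j-1-2U_j$ and $\log R_j\le2U_j$,
\begin{equation}\label{eq:hellinger}
 0\le\EE U_j^2\le-2\,\EE U_j\le\kappa_j .
\end{equation}
Write $F:=f(X_0)$. Because $1-F\ge0$, a change of measure and the inequality
$x\ge1+\log x$ give
\[
 1-\EE f(\wh X_0)\ \ge\ \EE\Bigl[(1-F)\prod_jR_j\Bigr]
 \ \ge\ \EE\Bigl[(1-F)\Bigl(1+\sum_j\log R_j\Bigr)\Bigr].
\]
Rearranging, and then using $F\ge0$, we obtain
\[
 \EE f(\wh X_0)-\EE F\ \le\ \sum_j\bigl(\EE[F\log R_j]+\kappa_j\bigr)
 \ \le\ \sum_j\bigl(2\,\EE[FU_j]+\kappa_j\bigr).
\]
Now $U_j$ is a function of $(X_{j+1},X_j)$, so the Markov property lets us replace
$F$ by $F_j:=\EE[F\mid X_j]\ge0$ in the $j$th term. By \eqref{eq:hellinger}, we have
$\EE U_j\le0$ and $\Var(U_j)\le\kappa_j$. Hence
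\[
 \EE[FU_j]=\EE[F_jU_j]\le\Cov(F_j,U_j)\le\sigma_j\sqrt{\kappa_j}.
\]
This bounds $\EE f(\wh X_0)-\EE f(X_0)$ from above. Replacing $f$ by $1-f$ leaves
each $\sigma_j$ unchanged and gives the bound from below.
\end{proof}

\begin{remark}[Chains with a spectral gap]\label{rem:gap}
Suppose that $K$ has stationary law $\pi$, and that
$\Var_\pi(K\phi)\le\lambda^2\Var_\pi(\phi)$ for all bounded $\phi$, where
$0\le\lambda<1$. Let $\wh K$ be any kernel with
$\EE_{x\sim\pi}\KL{K(x,\cdot)}{\wh K(x,\cdot)}\le\kappa$. Starting both chains
from $\pi$, we have $\sigma_j\le\lambda^j/2$ for every $f$, and therefore
\[
 \TV(\pi\wh K^n,\pi)\le\frac{\sqrt\kappa}{1-\lambda}+n\kappa .
\]
\end{remark}

\section{Stability of the diffusion sampler}\label{app:diffusion}

We now prove Theorem~\ref{thm:intro}, in the setting of Section~\ref{sec:prelim}.
The second bound below is that of \cite[Theorem B.1]{GMRR26}; the first is slightly
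sharper.

\begin{theorem}\label{thm:main}
Let $f:\RR^d\to[0,1]$ have $\Var_p(f)>0$. Let $C\in[1,\infty)$ be any constant for
which \eqref{eq:dual} holds; in particular, one may take $C=\max(C_P(p;f),1)$
whenever this is finite. Then
\begin{align*}
 |\EE_{\wh p_T}f-\EE_pf|
 &\le\eta_T+2\eps\sqrt{\Var_p(f)}\,\Bigl(1+\sqrt{1+\tfrac12\log C}\Bigr)+\eps^2T\\
 &\le\eta_T+2\eps\sqrt{1+\log C}+\eps^2T .
\end{align*}
\end{theorem}

\subsection{Variance decay}

\begin{lemma}\label{lem:variance}
For $f$ and $C$ as in Theorem~\ref{thm:main}, and every $t>0$,
\[
 \Var\bigl(\EE[f(Z_0)\mid Z_t]\bigr)\le\frac{C\,\Var_p(f)}{e^{2t}-1}.
\]
\end{lemma}

\begin{proof}
Let $g:=f-\EE_pf$ and $g_t(y):=\EE[g(Z_0)\mid Z_t=y]\in[-1,1]$. The variance to be
bounded is $v:=\EE[g_t(Z_t)^2]$. Define
\[
 h(x):=\EE[g_t(Z_t)\mid Z_0=x]=\EE\,g_t\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,G\bigr).
\]
By the tower property, $\EE_p[gh]=\EE[g(Z_0)g_t(Z_t)]=v$.

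As a Gaussian average of a bounded function, $h$ is smooth and bounded, with
bounded gradient. Differentiating the Gaussian density gives, for each unit vector
$\theta$,
\[
 \langle\theta,\nabla h(x)\rangle
 =\frac{1}{\sqrt{e^{2t}-1}}\,
 \EE\Bigl[\langle\theta,G\rangle\,g_t\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,G\bigr)\Bigr].
\]
Since $\EE\langle\theta,G\rangle^2=1$, Cauchy--Schwarz yields
$\norm{\nabla h(x)}^2\le\EE[g_t(Z_t)^2\mid Z_0=x]/(e^{2t}-1)$. Averaging over
$x\sim p$ and applying \eqref{eq:dual}, we get
\[
 v^2=\bigl(\EE_p[gh]\bigr)^2\le C\,\Var_p(f)\,\frac{v}{e^{2t}-1}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By data processing, replacing $\nu_0$ with $p_T$ changes $\EE_{\wh p_T}f$ by at
most $\eta_T$. So assume that $\nu_0=p_T$. Put $\sigma:=\sqrt{\Var_p(f)}$ and
$a:=\frac12\log C\ge0$. Set
\[
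 t_0:=0,\qquad t_j:=\min(a+j,\,T)\quad(j\ge1),
\]
and let $n$ be the first index with $t_n=T$. We apply Lemma~\ref{lem:chains} to the
chains $X_j:=Z_{t_j}$ and $\wh X_j:=Y_{T-t_j}$. Both start from $p_T$, and their
final laws are $p$ and $\wh p_T$.

By \eqref{eq:block-kl}, $\kappa_j\le\eps^2(t_{j+1}-t_j)$. Hence
\[
 \kappa_0\le\eps^2(1+a),\qquad \kappa_j\le\eps^2\quad(1\le j<n),\qquad
 \sum_{j<n}\kappa_j\le\eps^2T .
\]
Also $\sigma_0=\sigma$. For $1\le j<n$ we have $e^{2t_j}=Ce^{2j}$, so
Lemma~\ref{lem:variance} and $C\ge1$ give
\[
 \sigma_j^2\le\frac{C\sigma^2}{Ce^{2j}-1}\le\frac{\sigma^2}{e^{2j}-1}
 \le4^{-j}\sigma^2 .
\]
Therefore Lemma~\ref{lem:chains} yields
\[
 |\EE_{\wh p_T}f-\EE_pf|
 \le2\sigma\eps\Bigl(\sqrt{1+a}+\sum_{j\ge1}2^{-j}\Bigr)+\eps^2T
 =2\sigma\eps\bigl(1+\sqrt{1+a}\bigr)+\eps^2T .
\]
This is the first bound. The second follows from $\sigma\le\frac12$ and
$1+\sqrt{1+a}\le2\sqrt{1+\log C}$.
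\end{proof}

The two applications in \cite[Corollaries B.6 and B.8]{GMRR26} follow by checking
\eqref{eq:dual} directly.

\begin{corollary}\label{cor:poincare}
Let $C\in[1,\infty)$ and $\Delta:=\eta_T+2\eps\sqrt{1+\log C}+\eps^2T$.
\begin{enumerate}
\item If $p=\sum_iw_iq_i$ is a finite mixture with $C_P(q_i)\le C$ for all $i$, and
$f:\RR^d\to[0,1]$ has the same mean under every $q_i$, then
$|\EE_{\wh p_T}f-\EE_pf|\le\Delta$.
\item If $C_P(p)\le C$, then $\TV(\wh p_T,p)\le\Delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $g=f-\EE_pf$ has mean zero under every $q_i$. By Cauchy--Schwarz,
\[
 \bigl(\EE_p[gh]\bigr)^2
 =\Bigl(\sum_iw_i\,\EE_{q_i}\bigl[g\,(h-\EE_{q_i}h)\bigr]\Bigr)^2
 \le\Var_p(f)\sum_iw_i\Var_{q_i}(h)
 \le C\,\Var_p(f)\,\EE_p\norm{\nabla h}^2 .
\]
This is \eqref{eq:dual}, so Theorem~\ref{thm:main} applies. (Its proof also covers
$\Var_p(f)=0$; positivity is needed only to define $C_P(p;f)$.) For the second case,
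take a single component and let $f$ range over indicator functions.
\end{proof}

\begin{remark}[On discretization]\label{rem:discrete}
The proof uses only the Markov property of the sampler and the bound
\eqref{eq:block-kl} at the times $t_j$. Suppose that $T$ is an integer. Consider any
sampler that, observed at integer noise levels, is a Markov chain satisfying
\eqref{eq:block-kl} for all integers $0\le s<t\le T$, with some $\delta$ in place of
$\eps$. Here $\delta$ may include discretization error as well as score error.
Enlarging $C$ by a factor of at most $e^2$ makes every $t_j$ an integer. The same
proof then bounds the error in $f$ by $\eta_T+2\delta\sqrt{3+\log C}+\delta^2T$.
\end{remark}

\end{document}
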